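# On Directional Derivatives of the Optimal Value in Mixed-Integer Quadratic Programming under Rationality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal value $\varphi(D,c,b)$ of the nonconvex program $\min\{\frac12x^TDx+c^Tx: Ax\ge b,\ x\in X\}$, where $X=\mathbb Z^p\times\mathbb R^{n-p}$, the data are real, and the integer variables may be unbounded. Assume that the cone $C=\{d:Ad\ge0\}$ is generated by finitely many vectors of $X$. Then, for every symmetric $D$, the function $\varphi(D,\cdot,\cdot)$ has directional derivatives, possibly infinite, wherever it is finite. The case $p=0$ is a theorem of Lee, Tam and Yen. The result extends to all objectives with Lipschitz gradient, and for this class the assumption on $C$ is also necessary. If, in addition, the zeros of $d^TDd$ in $C$ form finitely many cones of the same kind, then $D$ may be perturbed together with $(c,b)$. An inf–sup formula then gives the derivative, unless the perturbed problems are unbounded. The additional assumption is necessary for this formula to hold at all $(c,b)$ with finite value. Examples show that the derivative can fail to exist if either assumption is dropped, or if $A$ is perturbed.

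**Mathematics Subject Classification:** 90C31; 90C11; 90C20

**Key words:** Directional differentiability, Lagrange multiplier, Mixed-integer quadratic program, Optimal value function, Recession cone

## 1. Introduction

This paper is concerned with the problem

$$\text{minimize}\quad f(x):=\tfrac12x^TDx+c^Tx\quad\text{subject to}\quad x\in\Delta(b):=\{x\in X:Ax\ge b\},\tag{1.1}$$

where $X=\mathbb Z^p\times\mathbb R^{n-p}$, $D$ is a real symmetric $n\times n$ matrix, $A\in\mathbb R^{m\times n}$, $c\in\mathbb R^n$ and $b\in\mathbb R^m$. Its optimal value and solution set are written $\varphi(D,c,b)$ and $\operatorname{Sol}(D,c,b)$, with $\inf\emptyset=+\infty$. We put

$$Y=\{0\}\times\mathbb R^{n-p},\qquad C=\{d\in\mathbb R^n:Ad\ge0\},\qquad C_D=\{d\in C:d^TDd=0\}.$$

The sets $x+Y$, $x\in X$, are called *fibres*. A function $\varphi$ that is finite at $\bar w$ is *directionally differentiable* there if

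$$\varphi'(\bar w;z)=\lim_{t\downarrow0}\frac{\varphi(\bar w+tz)-\varphi(\bar w)}{t}$$

exists in $[-\infty,+\infty]$ for every $z$.

Lee, Tam and Yen [11, Theorem 3.1] proved that, for $p=0$, the function $\varphi(D,\cdot,\cdot)$ is directionally differentiable wherever it is finite. Their proof writes it as a minimum of finitely many quadratic pieces. With unbounded integer variables such a representation need not exist, and the function need not even be semialgebraic (Remark 4.1).

Our aim is to extend their theorem to arbitrary $p$. Call a cone *$X$-generated* if it consists of the nonnegative combinations of finitely many vectors of $X$. We use two conditions:

**(R1)** $C$ is $X$-generated.

**(R2)** $C_D$ is a union of finitely many $X$-generated cones.

Condition (R1) holds if $p=0$, if $A$ is rational, or if $C=\{0\}$. Under (R1), and if $\varphi(D,c,b)$ is finite for some $(c,b)$, condition (R2) holds if $p=0$, if $A$ and $D$ are rational, or if $C_D=\{0\}$ (Lemmas 2.3 and 2.6).

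Under (R1) alone we prove directional differentiability in $(c,b)$ for every real $D$, even when the infimum is not attained. The proof covers all objectives with Lipschitz gradient, and for this class (R1) is also necessary. Under (R1) and (R2) we prove directional differentiability jointly in $(D,c,b)$, in all real directions, and obtain a multiplier formula. Given (R1), this formula holds at all $(c,b)$ with finite value only if (R2) holds.

For continuous variables, directional derivatives under perturbation of the matrices are studied, with regularity and growth assumptions, in [16] and [12]. For nonlinear programs, multiplier formulae and estimates are given by Janin [9] and by Bai and Ye [2], under constraint qualifications and compactness assumptions. Klatte [10] proves Lipschitz properties when the graph of the feasible set map is a finite union of polyhedra.

In the mixed-integer case, the value function of a linear program is analysed in [4], stability of quadratic programs in [3], and sensitivity bounds for mixed-binary quadratic programs in [5]. Boundedness and attainment for rational data are treated in [1, 6, 7]. We know of no earlier directional differentiability theorem for nonconvex quadratic programs with unbounded integer variables.

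Section 2 collects the tools, Section 3 proves the differentiability theorems, and Section 4 examines their assumptions.

## 2. Auxiliary Results

We write $A_i$ for the $i$-th row of $A$ and $A_I$ for the submatrix with rows in $I$. A subspace $L$ is *$X$-spanned* if $L=\operatorname{span}(L\cap X)$.

**LEMMA 2.1.** *A polyhedral convex cone is $X$-generated if and only if the span of each of its faces is $X$-spanned.*

*Proof.* A face is generated by the generators it contains, which proves necessity. Conversely, in an $X$-spanned subspace the vectors with a positive multiple in $X$ are dense. So we can choose a point of $X$ in the relative interior of each face. Choose also a basis of the lineality space from $X$. These points, the basis vectors and their negatives generate the cone. □

**LEMMA 2.2.** *Let $N\subset L$ be subspaces, with $L$ being $X$-spanned, and let $d\in N\setminus\operatorname{span}(N\cap X)$. There are $x_j\in(L\cap X)\setminus(N+Y)$ and $\tau_j\to\infty$ such that $x_j-\tau_jd\to0$.*

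*Proof.* Apply Dirichlet's simultaneous approximation theorem to the coordinates of $d$ in a basis of $L$ taken from $X$. This gives $x_j\in L\cap X$ and $\tau_j\to\infty$ with $x_j-\tau_jd\to0$.

Put $N'=\operatorname{span}(N\cap X)$. A point of $X\cap(N+Y)$ lies in $N'+Y$. If infinitely many $x_j$ were such points, then $d=\lim x_j/\tau_j\in N'+Y$. Since $d\in N$ and $N\cap Y\subset N'$, this would give $d\in N'$. □

Recall that $D$ is *copositive on $C$* if $d^TDd\ge0$ for all $d\in C$. For a face $\Gamma$ of $C$, put
$$N_\Gamma=\{d\in\operatorname{span}\Gamma: Dd\perp\operatorname{span}\Gamma\}.$$
The following facts are standard.

**LEMMA 2.3.** *Let $D$ be copositive on $C$.*

(a) *$d^TDr\ge0$ for all $d\in C_D$ and $r\in C$.*

(b) *If $C_D$ meets $\operatorname{ri}\Gamma$, then $D$ is positive semidefinite on $\operatorname{span}\Gamma$ and $\Gamma\cap C_D=\Gamma\cap N_\Gamma$. Hence $C_D$ is the union of these polyhedral cones, which are rational if $A$ and $D$ are.*

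*Proof.* For (a), expand $(d+\varepsilon r)^TD(d+\varepsilon r)\ge0$. In (b), the form has a local minimizer on $\operatorname{span}\Gamma$. It is therefore positive semidefinite there, and its zeros there form its kernel $N_\Gamma$. □

Under (R1), fix generators $r_1,\dots,r_l\in X$ of $C$, and let $M$ be the set of their nonnegative integer combinations. The next lemma is Meyer's decomposition [13]; see also [6, Proposition 4].

**LEMMA 2.4.** *Assume* (R1) *and let $\Omega\subset\mathbb R^m$ be a polytope. There is $\rho>0$ such that every $x\in\Delta(b)$, $b\in\Omega$, can be written as $x=y+g$ with $y\in\Delta(b)$, $\|y\|_\infty\le\rho$ and $g\in M$.*

*Proof.* The polyhedron $\{(x,b)\in\mathbb R^n\times\Omega:Ax\ge b\}$ is the sum of a polytope and $C\times\{0\}$. Write $x=x_0+\sum\mu_ir_i$ accordingly, and take $g=\sum\lfloor\mu_i\rfloor r_i$. □

Combining this with a subdivision familiar from parametric linear programming (cf. [17]), we can treat all fibres at once.

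**LEMMA 2.5.** *Assume* (R1). *For each polytope $\Omega\subset\mathbb R^m$ there are $\kappa>0$ and a partition of $\Omega$ into finitely many convex cells with the following property. If $\Sigma$ is a cell, $b'\in\Sigma$ and $x'\in\Delta(b')$, there is a $\kappa$-Lipschitz affine map $s:\mathbb R^m\to x'+Y$ such that*
$$s(b')=x',\qquad s(b)\in\Delta(b)\quad(\forall b\in\operatorname{cl}\Sigma).$$

*Proof.* Take $\rho$ from Lemma 2.4. Only finitely many of the polytopes
$$P_\zeta=\{(y,b)\in\mathbb R^n\times\Omega: Ay\ge b,\ \|y\|_\infty\le\rho,\ (y_1,\dots,y_p)=\zeta\},\qquad\zeta\in\mathbb Z^p,$$
are nonempty. Consider all sets $T$ of vertices of a single $P_\zeta$ whose $b$-components are affinely independent. Let $\sigma_T$ be the simplex spanned by these components. Choose an affine map $s_T:\mathbb R^m\to(\zeta,0)+Y$ with $s_T(b)=y$ for $(y,b)\in T$. Then $(s_T(b),b)\in P_\zeta$ for all $b\in\sigma_T$.

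Let $\kappa$ bound the Lipschitz constants of all $s_T$. Describe the simplices $\sigma_T$ by finitely many affine inequalities, and partition $\Omega$ by the signs of the affine functions involved. Each $\sigma_T$ then contains or misses each cell.

Write $x'=y+g$ as in Lemma 2.4, so that $(y,b')\in P_\zeta$ for some $\zeta$. The convex weights on the vertices of $P_\zeta$ whose barycentre has $b$-component $b'$ form a polytope. Each extreme point of this polytope is supported on one of the sets $T$, and its barycentre is $(s_T(b'),b')$. Thus $y$ is a convex combination $\sum\alpha_Ts_T(b')$ over sets $T$ with $b'\in\sigma_T$. For these sets $\operatorname{cl}\Sigma\subset\sigma_T$, so $s=g+\sum\alpha_Ts_T$ is the required map. □

Given $\bar b,v\in\mathbb R^m$, apply the lemma to the segment $\Omega=[\bar b,\bar b+v]$. Choose $\bar t\in(0,1]$ such that the points $\bar b+tv$, $0<t\le\bar t$, lie in one cell, and define

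$$\Pi=\{(x,k)\in X\times Y: Ax\ge\bar b,\ A(x+\bar tk)\ge\bar b+\bar tv,\ \|k\|_\infty\le\kappa\|v\|\}.\tag{2.1}$$

Then

$$\Delta(\bar b+tv)=\{x+tk:(x,k)\in\Pi\}\qquad(0<t\le\bar t).\tag{2.2}$$

Indeed, "$\supset$" follows by convexity. For "$\subset$", take $x=s(\bar b)$ and $k=s(\bar b+v)-s(\bar b)$. Note that $\Pi$ is itself a feasible set of type (1.1) in $\mathbb R^{2n}$. Its cone is $C\times\{0\}$, so it satisfies (R1).

We shall use the theorem of Eaves ([8]; see [12, Chapter 2]). It states that a quadratic function $Q$ with Hessian $H$ is bounded below on a nonempty polyhedron $P$ with recession cone $C$ if and only if $H$ is copositive on $C$ and $\nabla Q(x)^Td\ge0$ for all $x\in P$, $d\in C_H$. For rational data, mixed-integer versions appear in [1, 6].

**LEMMA 2.6.** *Assume* (R1) *and $\Delta(b)\ne\emptyset$. There is a finite set $V\subset\Delta(b)$ with the following property. A quadratic function $Q$ with Hessian $H$ is bounded below on $\Delta(b)$ if and only if $H$ is copositive on $C$ and $\nabla Q(x)^Td\ge0$ for all $x\in V$, $d\in C_H$.*

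*Proof.* The set $\{y\in\Delta(b):\|y\|_\infty\le\rho\}$ from Lemma 2.4 is a finite union of polytopes. Let $V$ consist of their vertices. Then $\Delta(b)\subset P:=\operatorname{conv}V+C$.

Let $x=\sum_{y\in V}\alpha_yy+\sum\mu_ir_i\in P$. Pick $y\in V$ with probability $\alpha_y$, and round each $\mu_i$ randomly to an adjacent integer, preserving its mean. This gives a random point of $\Delta(b)$ with mean $x$, whose distance from $x$ is bounded independently of $x$. The mean of $Q$ at this point differs from $Q(x)$ by a bounded amount.

So $Q$ is bounded below on $\Delta(b)$ exactly when it is bounded below on $P$. Apply Eaves' theorem. By Lemma 2.3(a), its second condition need only be tested on $V$. □

Under (R2), let $G\subset C_D\cap X$ be a finite set containing generators of the cones in (R2). Let $M_0$ be the set of nonnegative integer combinations of $G$. The idea of stepping back along such directions is used for rational data in [6].

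**LEMMA 2.7.** *Let $D$ be copositive on $C$ and assume* (R2). *Let $(b_j)$ be bounded, let $f$ be bounded below on each $\Delta(b_j)$, and let $x_j\in\Delta(b_j)$ satisfy $\sup_jf(x_j)<\infty$. Then $x_j=y_j+g_j$, where $g_j\in M_0$, $y_j\in\Delta(b_j)$, $f(y_j)\le f(x_j)$, and $(y_j)$ is bounded.*

*Proof.* Starting from $x_j$, subtract elements of $G$ as long as each step stays in $\Delta(b_j)$ and lowers the squared norm by at least $1$. Let $y_j$ be the final point. No step from $x$ to $x-r$ increases $f$, because $f$ is affine on $x+\mathbb Rr$ and bounded below on $x+\mathbb Z_+r$.

Suppose that $\|y_j\|\to\infty$ and $y_j/\|y_j\|\to d$ along a subsequence. Then $d\in C$ and $d^TDd\le0$, so $d\in C_D$. Write $d=\sum_{r\in G}\alpha_rr$ with $\alpha_r\ge0$. Some $r$ satisfies $\alpha_r>0$ and $r^Td>0$. Whenever $A_ir>0$ we have $A_id>0$, and hence $A_iy_j\to\infty$. For large $j$ it follows that $y_j-r\in\Delta(b_j)$ and $\|y_j-r\|^2\le\|y_j\|^2-1$. This contradicts the choice of $y_j$. □

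**LEMMA 2.8.** *Let $P$ be a polyhedron, let $\eta_j\in P$ converge to $\bar\eta$, and let $g_j$ be arbitrary vectors. If a quadratic function $Q$ is bounded below on $\bigcup_j(P+g_j)$ and $\sup_jQ(\eta_j+g_j)<\infty$, then*
$$Q(\bar\eta+g_j)\le Q(\eta_j+g_j)+o(1).$$

*Proof.* We may assume $e_j:=\eta_j-\bar\eta\ne0$. Near $\bar\eta$, the set $P$ coincides with a cone with apex $\bar\eta$. So there is $\delta>0$ such that $\bar\eta+\mu_je_j\in P$ for $\mu_j=\delta/\|e_j\|$. With $\ell_j=\nabla Q(\bar\eta+g_j)^Te_j$, we have
$$Q(\bar\eta+\mu_je_j+g_j)-Q(\eta_j+g_j)=(\mu_j-1)\ell_j+O(1).$$
The left side is bounded below and $\mu_j\to\infty$, so $\liminf\ell_j\ge0$. Finally, $Q(\eta_j+g_j)-Q(\bar\eta+g_j)=\ell_j+o(1)$. □

## 3. Directional Differentiability

Let $\mathcal F$ be the class of functions $F:X\to\mathbb R$ whose restrictions to the fibres are differentiable, with gradients $\nabla_YF(x)\in Y$ having a common Lipschitz constant $\beta$. The dependence on the integer variables is otherwise arbitrary. Put
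$$\varphi_F(c,b)=\inf\{F(x)+c^Tx:x\in\Delta(b)\}.$$
For $F(x)=\frac12x^TDx$ this is $\varphi(D,c,b)$.

As in [11], we distinguish three cases for a ray of perturbations. For all small $t>0$, the perturbed optimal value is

- **(c1)** equal to $+\infty$,
- **(c2)** equal to $-\infty$,
- **(c3)** finite.

The directional derivative is $+\infty$ in case (c1) and $-\infty$ in case (c2).

**THEOREM 3.1.** *Assume* (R1) *and let $F\in\mathcal F$; in particular, $F$ may be any real quadratic form. Then $\varphi_F$ is directionally differentiable at every $\bar w=(\bar c,\bar b)$ where it is finite. For each $z=(u,v)$, one of* (c1)–(c3) *occurs. In case* (c3), *with $\Pi$ from* (2.1),

$$\varphi_F'(\bar w;z)=\lim_{\varepsilon\downarrow0}\ \inf\big\{u^Tx+(\nabla_YF(x)+\bar c)^Tk:\ (x,k)\in\Pi,\ F(x)+\bar c^Tx\le\varphi_F(\bar w)+\varepsilon\big\}.\tag{3.1}$$

*Proof.* If $\Pi=\emptyset$, then (c1) holds by (2.2). Otherwise define on $\Pi$
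$$a_0=F(x)+\bar c^Tx-\varphi_F(\bar w)\ge0,\qquad a_1=u^Tx+(\nabla_YF(x)+\bar c)^Tk.$$
Since $k$ is bounded on $\Pi$, the expansion
$$F(x+tk)+(\bar c+tu)^T(x+tk)-\varphi_F(\bar w)=a_0+ta_1+O(t^2)$$
is uniform on $\Pi$. By (2.2),

$$\frac{\varphi_F(\bar w+tz)-\varphi_F(\bar w)}t=h(t)+O(t),\qquad h(t):=\inf_\Pi\Big(\frac{a_0}t+a_1\Big).\tag{3.2}$$

The function $h$ is nonincreasing and does not take the value $+\infty$. If $h=-\infty$ on $(0,\bar t\,]$, then (c2) holds. Otherwise $h$ is finite on some $(0,t_0]$, and (c3) holds.

In the latter case, put $\gamma_\varepsilon=\inf\{a_1:a_0\le\varepsilon\}$ and $\gamma=\lim_{\varepsilon\downarrow0}\gamma_\varepsilon$. From $h(t)\le\varepsilon/t+\gamma_\varepsilon$ we get $h(t)\le\gamma$. Treating the points with $a_0\le\varepsilon$ and $a_0>\varepsilon$ separately gives
$$h(t)\ge\min\{\gamma_\varepsilon,\ \varepsilon(t^{-1}-t_0^{-1})+h(t_0)\}\qquad(0<t<t_0).$$
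Consequently

$$\lim_{t\downarrow0}h(t)=\gamma\in(-\infty,+\infty].\tag{3.3}$$

Together with (3.2), this proves (3.1). □

The value $+\infty$ is possible in case (c3), since $\varphi_F$ may jump when $p>0$.

Lemma 2.5 also supplies a substitute for the finite quadratic representation. For $p=0$, compare the difference-convexity result in [14].

**PROPOSITION 3.1.** *Assume* (R1) *and let $F\in\mathcal F$. Let $\Sigma$ and $\kappa$ be as in Lemma 2.5. On $\mathbb R^n\times\Sigma$, either $\varphi_F\equiv+\infty$, or $\varphi_F-\frac12(\beta\kappa^2+\kappa)\|\cdot\|^2$ is concave with values in $[-\infty,+\infty)$.*

*Proof.* On this set, $\varphi_F(c,b)$ is the infimum of $F(s(b))+c^Ts(b)$ over the maps $s$ of Lemma 2.5. Each of these functions becomes concave after subtraction of the stated quadratic. □

We now perturb $D$ as well. Let $\bar\omega=(D,\bar c,\bar b)$, and let $f$ be the corresponding objective. For $x\in\operatorname{Sol}(\bar\omega)$, put
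$$\Lambda(x)=\{\lambda\ge0:\ \lambda^T(Ax-\bar b)=0,\ \ Dx+\bar c-A^T\lambda\perp Y\}.$$
This set is nonempty, because $x$ minimizes $f$ over the feasible part of its fibre, which is a polyhedron.

**THEOREM 3.2.** *Assume* (R1) *and* (R2), *and let $\varphi(\bar\omega)$ be finite. Then $\operatorname{Sol}(\bar\omega)\ne\emptyset$ and $\varphi$ is directionally differentiable at $\bar\omega$. For each real direction $\theta=(E,u,v)$ with $E$ symmetric, one of* (c1)–(c3) *occurs. In cases* (c1) *and* (c3),

$$\varphi'(\bar\omega;\theta)=\inf_{x\in\operatorname{Sol}(\bar\omega)}\ \sup_{\lambda\in\Lambda(x)}\big[\tfrac12x^TEx+u^Tx+v^T\lambda\big].\tag{3.4}$$

*Proof.* By Lemma 2.6, $D$ is copositive on $C$. Lemma 2.7 provides a bounded minimizing sequence, so $\operatorname{Sol}(\bar\omega)\neq\emptyset$.

Put $\delta(t)=\varphi(\bar\omega+t\theta)-\varphi(\bar\omega)$. The perturbed objective at $x+tk$, minus $\varphi(\bar\omega)$, equals
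$$q_t(x,k)=a_0+ta_1+t^2a_2+t^3a_3,$$
where
$$\begin{aligned}a_0&=f(x)-\varphi(\bar\omega),& a_1&=\tfrac12x^TEx+u^Tx+\nabla f(x)^Tk,\\ a_2&=\tfrac12k^TDk+(Ex+u)^Tk,& a_3&=\tfrac12k^TEk.\end{aligned}$$
By (2.2), $\delta(t)=\inf_\Pi q_t$ for $0<t\le\bar t$. Unlike in Theorem 3.1, the coefficient $a_2$ may be unbounded on $\Pi$.

Let $\gamma^*$ be the right side of (3.4), and let $I(x)$ be the set of constraints active at $x$. Since $\Lambda(x)\ne\emptyset$, linear programming duality gives

$$\gamma^*=\inf\{a_1(x,k):x\in\operatorname{Sol}(\bar\omega),\ k\in Y,\ A_{I(x)}k\ge v_{I(x)}\}.\tag{3.5}$$

For each pair in (3.5), $x+tk\in\Delta(\bar b+tv)$ for small $t>0$. Hence

$$\limsup_{t\downarrow0}\delta(t)/t\le\gamma^*.\tag{3.6}$$

If $\Pi=\emptyset$, then (c1) holds, and (3.6) forces $\gamma^*=+\infty$. Assume from now on that $\Pi\ne\emptyset$.

*Step 1: either* (c2) *holds, or both $q_t$ and $a_0+ta_1$ are bounded below on $\Pi$ for all small $t>0$.*

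Both functions are quadratic in $(x,k)$. On $C\times\{0\}$, both have the Hessian form $d^T(D+tE)d$. If $D+tE$ is copositive on $C$ for no $t>0$, then (c2) holds by Lemma 2.6.

Otherwise let $D+t_1E$ be copositive on $C$, with $t_1>0$. For $0<t<t_1$, the matrix $D+tE$ is copositive on $C$, and
$$C_{D+tE}=C_D\cap C_{D+t_1E}$$
does not depend on $t$. By Lemma 2.3(b), this set has a finite subset $G^*$ such that each of its elements is a nonnegative combination of $G^*$.

Let $V\subset\Pi$ be the finite set from Lemma 2.6. For $\xi\in V$ and $d\in G^*$, the derivative of $q_t$ at $\xi$ in the direction $(d,0)$ is a polynomial $\sigma_0+t\sigma_1+t^2\sigma_2$. The corresponding derivative of $a_0+ta_1$ is $\sigma_0+t\sigma_1$.

If one of these finitely many polynomials is negative for all small $t>0$, then (c2) holds. Otherwise each of them is zero or has a positive lowest nonzero coefficient. Then the polynomials and their truncations $\sigma_0+t\sigma_1$ are all nonnegative for small $t>0$, and Lemma 2.6 gives the claim.

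Suppose now that (c2) fails. Fix $t_0\le\bar t$ such that both functions are bounded below on $\Pi$ for $0<t\le t_0$. In particular, (c3) holds. Define $h$ and $\gamma$ from the present $a_0,a_1$ as in the proof of Theorem 3.1. The argument for (3.3) applies unchanged.

*Step 2: $\liminf_{t\downarrow0}\delta(t)/t\ge\gamma$.*

Since $q_{t_0}$ is bounded below and $a_3$ is bounded, there is a constant $K$ with
$$t_0^2a_2\ge-K-a_0-t_0a_1\quad\text{on }\Pi.$$
Put $\tau=t/t_0\in(0,1)$. Using $a_0\ge0$, we obtain, uniformly on $\Pi$,
$$q_t\ge(1-\tau^2)a_0+(1-\tau)ta_1-O(t^2)\ge(1-\tau)(a_0+ta_1)-O(t^2).$$
Thus $\delta(t)/t\ge(1-\tau)h(t)-O(t)$, and (3.3) gives the claim.

*Step 3: $\gamma^*\le\gamma$.*

We may assume that $\gamma$ is finite. Choose $\xi_j=(x_j,k_j)\in\Pi$ with $a_0(\xi_j)\to0$ and $a_1(\xi_j)\to\gamma$. A pair $(x,k_j)$ belongs to $\Pi$ exactly when $x\in\Delta(b_j)$, where
$$b_j=\max\{\bar b,\ \bar b+\bar t(v-Ak_j)\}$$
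componentwise. These vectors are bounded, and $\Delta(b_j)\subset\Delta(\bar b)$. Lemma 2.7 therefore gives $x_j=y_j+g_j$, with $g_j\in M_0$ and with $\eta_j=(y_j,k_j)\in\Pi$ bounded.

Pass to a subsequence such that $\eta_j\to\bar\eta=(\bar y,\bar k)$ and all $y_j$ lie in $\bar y+Y$. The polyhedron $P=\Pi\cap((\bar y+Y)\times Y)$ satisfies $P+(g_j,0)\subset\Pi$. Apply Lemma 2.8 to $Q=a_0$ and to $Q=a_0+t_0a_1$. For $\bar\xi_j=(\bar y+g_j,\bar k)\in\Pi$, it yields

$$a_0(\bar\xi_j)\to0,\qquad\limsup_j a_1(\bar\xi_j)\le\gamma.\tag{3.7}$$

Write $g_j=\sum_{r\in G}n_rr$ with $n_r\in\mathbb Z_+$. Since $r^TDr=0$ for $r\in G$,
$$a_0(\bar\xi_j)=a_0(\bar\eta)+\sum_rn_r\nabla f(\bar y)^Tr+\sum_{\{r,r'\},\,r\ne r'}n_rn_{r'}\,r^TDr'.$$
We have $a_0(\bar\eta)\ge0$. Also $\nabla f(\bar y)^Tr\ge0$, because $f$ is bounded below on $\bar y+\mathbb Z_+r$. Finally, $r^TDr'\ge0$ by Lemma 2.3(a).

Hence $a_0(\bar\xi_j)$ is a nonnegative integer combination of finitely many fixed nonnegative numbers. As it tends to zero, it vanishes for large $j$, that is, $\bar y+g_j\in\operatorname{Sol}(\bar\omega)$. By (2.1), $A_i\bar k\ge v_i$ for every constraint $i$ active at $\bar y+g_j$. So $\bar\xi_j$ is admissible in (3.5), and (3.7) gives $\gamma^*\le\gamma$.

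Steps 2 and 3, together with (3.6), prove (3.4). □

**REMARK 3.1.** The infimum in (3.4) need not be attained. For instance, take $X=\mathbb Z^2$, the single constraint $x_2\ge1$, $D=0$, $\bar c=u=0$, $v=0$ and $x^TEx=(x_1-\sqrt2x_2)^2$.

## 4. The Rationality Conditions

We first show that (R1) describes exactly the matrices $A$ for which the conclusion of Theorem 3.1 holds for all $F\in\mathcal F$.

**THEOREM 4.1.** *If* (R1) *fails, there is $F\in C^\infty(\mathbb R^n)$, bounded together with each of its derivatives, such that $\varphi_F$ is not directionally differentiable at some point where it is finite.*

*Proof.* By Lemma 2.1, $C$ has a face $\Gamma$ whose span $N$ is not $X$-spanned. Let $I$ index the rows of $A$ vanishing on $\Gamma$, so that $N=\ker A_I$. Choose $d\in\operatorname{ri}\Gamma\setminus\operatorname{span}(N\cap X)$. Lemma 2.2 with $L=\mathbb R^n$ gives $x_j\in X\setminus(N+Y)$ such that
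$$A_Ix_j\to0,\qquad A_ix_j\to\infty\quad(i\notin I).$$
Since $d\notin Y$, we may assume that the $x_j$ lie in distinct fibres, all different from $Y$.

Consider the subspace $\{\mu\in\mathbb R^m:\operatorname{supp}\mu\subset I,\ A^T\mu\perp Y\}$. As $A_Ix_j\notin A_IY$, this subspace is not orthogonal to $Ax_j$. It is spanned by its nonzero vectors of minimal support, which are finite in number up to scaling [15, Section 22]. After passing to a subsequence, we can therefore fix one such vector $\mu$ for which
$$t_j:=\mu^TAx_j\in(0,1),\qquad t_{j+1}<t_j/2,\qquad t_{j+1}/t_j\to0.$$
Note that $\mu^TAx=t_j$ on the whole fibre $x_j+Y$. Let $S=\operatorname{supp}\mu$. By minimality, $A_SY=\mu_S^\perp$.

Choose $i_0\in S$, with $\mu_{i_0}<0$ if possible. Let $v_{i_0}=1/\mu_{i_0}$, and let the other components of $v$ be zero. Put $\bar b_i=0$ for $i\in S$ and $\bar b_i=-1$ otherwise.

The vectors $t_jv_S-A_Sx_j$ belong to $\mu_S^\perp$ and tend to zero. Moving $x_j$ within its fibre by $o(1)$, we may thus assume $A_Sx_j=t_jv_S$. After discarding finitely many terms, $x_j\in\Delta(\bar b+t_jv)$ for all $j$.

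Let $\chi:\mathbb R^n\to[0,1]$ be smooth and supported in the ball of radius $1/3$, with $\chi(0)=1$. Put $\chi_j=\chi(\cdot-x_j)$. These functions have disjoint supports, and the only fibre meeting the support of $\chi_j$ is $x_j+Y$. We shall choose $F$ and examine $\psi(t)=\varphi_F(0,\bar b+tv)$.

Suppose first that $\mu\ge0$. Take $F=1+\sum_j(t_j-1)\chi_j$. If the fibre $x_j+Y$ meets $\Delta(\bar b+tv)$, then $t\le t_j$. Conversely, $x_j$ is feasible for $0\le t\le t_j$. Hence $\psi(0)=0$, and $\psi(t)=t_j$ for $t_{j+1}<t\le t_j$. The quotient $\psi(t)/t$ equals $1$ at $t_j$ and $2$ at $t_j/2$.

Suppose next that $\mu_{i_0}<0$. Take
$$\ell(x)=\sum_{\mu_i>0}\mu_iA_ix,\qquad F=\sum_j(2\ell-t_j)\chi_j.$$
Since $\ell(x_j)=0$, the function $F$ and each of its derivatives are bounded. The origin is feasible for all $t\ge0$, so $\psi\le0$.

For $x\in\Delta(\bar b+tv)\cap(x_j+Y)$ we have $\ell(x)\ge0$ and
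$$\ell(x)=t_j+\sum_{\mu_i<0}|\mu_i|A_ix\ge t_j-t.$$
Thus $F(x)\ge-t_j$, and $F(x)\ge0$ if $t\le t_j/2$. It follows that
$$\psi(0)=0,\qquad\psi(t_j/2)\ge-t_{j+1},\qquad\psi(t_j)\le F(x_j)=-t_j.$$
Again $\psi(t)/t$ has no limit. □

Condition (R2) is exactly what formula (3.4) requires.

**THEOREM 4.2.** *Assume* (R1), *and let $D$ be copositive on $C$. If* (R2) *fails, there is $(c,b)$ such that $\varphi(D,c,b)$ is finite and $\operatorname{Sol}(D,c,b)=\emptyset$. At this point* (3.4) *fails even for $\theta=0$.*

*Proof.* Call a face $\Gamma$ of $C$ *flat* if $C_D$ meets $\operatorname{ri}\Gamma$. We claim that $N_\Gamma$ is not $X$-spanned for some flat face $\Gamma$.

Suppose otherwise. Let $\Gamma$ be flat, and let $K$ be a face of the cone $\Gamma\cap N_\Gamma$. Take $d\in\operatorname{ri}K$, and let $\Gamma'\subset\Gamma$ be the face of $C$ with $d\in\operatorname{ri}\Gamma'$. Then $\Gamma'$ is flat and $K=\Gamma'\cap N_\Gamma$. Since $D$ is positive semidefinite on $\operatorname{span}\Gamma$,
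$$\operatorname{span}K=N_\Gamma\cap\operatorname{span}\Gamma'=N_{\Gamma'}.$$
By Lemma 2.1, $\Gamma\cap N_\Gamma$ is $X$-generated. Lemma 2.3(b) then yields (R2), a contradiction.

Fix $\Gamma$ as claimed, and put $L=\operatorname{span}\Gamma$ and $N=N_\Gamma$. By (R1), $L$ is $X$-spanned. The set $N\cap\operatorname{ri}\Gamma$ is nonempty and open in $N$, so it contains some $d\notin\operatorname{span}(N\cap X)$. Take $x_j$ and $\tau_j$ from Lemma 2.2.

The group $H=(L\cap X)+N$ is a countable union of cosets of the subspace $U=(L\cap Y)+N$. The vectors $x_j-\tau_jd$ lie in $H\setminus U$ and tend to zero. Thus $H/U$ is a countable subgroup of $L/U$ without isolated points. By Baire's theorem it is not closed. Choose $x^*\in\operatorname{cl}H\setminus H$.

Let $I$ index the rows vanishing on $\Gamma$, and put
$$b=Ax^*,\qquad c=-Dx^*+\sum_{i\in I}A_i^T.$$
The feasible points are the points $x^*+r\in X$ with $r\in C$. For them,
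$$f(x^*+r)-f(x^*)=\tfrac12r^TDr+\sum_{i\in I}A_ir\ge0.$$
Equality would require $r\in\Gamma\cap C_D\subset N$, and hence $x^*\in H$. So the inequality is always strict.

On the other hand, choose $y_j\in L\cap X$ and $n_j\in N$ with $y_j-n_j-x^*\to0$. Since $d\in\operatorname{ri}\Gamma$, we can choose $j'\ge j$ so large that
$$r_j:=y_j+x_{j'}-x^*\in\Gamma.$$
Then $x^*+r_j$ is feasible. Moreover, $r_j$ differs from $n_j+\tau_{j'}d\in N$ by a vector of $L$ that tends to zero. Therefore $r_j^TDr_j\to0$, and the infimum $f(x^*)$ is not attained. □

The following examples show that the derivative itself can fail to exist for quadratic objectives. In each of them, $\psi(t)$ denotes the optimal value.

**EXAMPLE 4.1** (failure of (R1)). Over $\mathbb Z^3\times\mathbb R$, minimize $x_4$ subject to
$$-x_3\le x_1-\sqrt2x_2-t\le x_3,\qquad0\le x_3\le1,\qquad x_4\ge0,\qquad x_4\ge t+x_3-1.$$
Only $b$ depends on $t$. For $t\in[0,1]$, we have $\psi(t)=0$ if $t\in\mathbb Z+\sqrt2\,\mathbb Z$, and $\psi(t)=t$ otherwise. So $\psi(t)/t$ has no limit as $t\downarrow0$.

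**EXAMPLE 4.2** (failure of (R2)). Let $\alpha=2^{1/3}$ and $\nu=e^{2\pi i/3}$. For $x\in\mathbb Z^3$, put
$$\sigma(x)=x_1+\alpha x_2+\alpha^2x_3,\qquad q(x)=|x_1+\alpha\nu x_2+\alpha^2\nu^2x_3|^2.$$
Over $\mathbb Z^3\times\mathbb R$, consider the problem
$$\text{minimize}\quad q(x)+t\,y\,\sigma(x)\quad\text{subject to}\quad x_1\ge1,\ x_2\ge0,\ x_3\ge0,\ y\ge t.$$
The constraint matrix is integral, and $(D,b)$ moves along a ray. For $t\ge0$ we have $\psi(t)=\inf_x(q(x)+t^2\sigma(x))$.

For feasible $x$, the product $\sigma(x)q(x)$ is the norm of $\sigma(x)\in\mathbb Z[\alpha]$, and so it is a positive integer. Hence $\psi(t)\ge2t$. The number $\epsilon=1+\alpha+\alpha^2$ has norm $1$, and its powers have feasible coefficient vectors. This gives
$$\psi(0)=0,\qquad\psi(\epsilon^{-j})=2\epsilon^{-j}.$$

By Dirichlet's unit theorem, the positive units of $\mathbb Z[\alpha]$ are the integer powers of some $\eta>1$. Let $t=\epsilon^{-j}\eta^{-1/2}$. Points of norm at least $2$ have value at least $2\sqrt2\,t$. Points of norm $1$ have value
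$$t\big((t\sigma(x))^{-1}+t\sigma(x)\big)\ge(\eta^{1/2}+\eta^{-1/2})\,t.$$
Thus $\limsup_{t\downarrow0}\psi(t)/t>2=\liminf_{t\downarrow0}\psi(t)/t$.

**REMARK 4.1.** The objective $q(x)+y^2\sigma(x)$ gives the same function $\psi$ with only $b$ perturbed. So Theorem 3.1 does not extend to all cubic polynomials.

The objective $q(x)+t\sigma(x)$, with only $c$ perturbed, has optimal value $\psi(\sqrt t)$. This function is covered by Theorem 3.1. It is not semialgebraic, because $\psi(\sqrt t)/\sqrt t$ has no limit as $t\downarrow0$.

**EXAMPLE 4.3** (perturbation of $A$). Over $\mathbb Z^2\times\mathbb R$, minimize $x_3$ subject to
$$tx_1=x_2,\qquad0\le x_2\le1,\qquad x_3+tx_2\ge0.$$
The unperturbed data and the direction are integral, so (R1) and (R2) hold at $t=0$. Yet $\psi(t)=-t$ if $1/t$ is a positive integer, and $\psi(t)=0$ for all other $t\ge0$.

## 5. Concluding Remarks

Under (R1), the differentiability theorem of [11] remains true with any number of unbounded integer variables and any real Hessian. Under (R1) and (R2), it holds jointly in $(D,c,b)$, and the derivative is given by (3.4) except in case (c2). Example 4.3 shows that these conditions do not suffice for perturbations of $A$.

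Two questions remain. Theorem 4.1 proves the necessity of (R1) for the class $\mathcal F$, while for quadratic objectives we have only Example 4.1. It would be of interest to describe the matrices $A$ for which $\varphi(D,\cdot,\cdot)$ is directionally differentiable for every $D$. Likewise, Theorem 4.2 characterizes the validity of (3.4). We have not characterized the pairs $(D,A)$ for which the joint derivative merely exists.
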